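# A Coding Theorem for Neural Generators of Induced Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking $N$ assets by a factor and carrying their returns along produces order statistics (OS) and induced order statistics (IOS). Neural generators built on an approximate inverse cdf pay a cost per asset that grows with the accuracy. We determine the optimal cost per asset of a ReLU generator as $N\to\infty$, for every integrable joint law of factor and returns, up to constant factors in cost and error. The cost stays bounded as the error vanishes if and only if the conditional laws of the returns are mixtures of uniform laws on parallelepipeds with finite mean entropy. Gaussian, Student and Pareto models meet this condition. For positive smooth densities on a cube, $\mathcal O(N)$ parameters generate the whole ranked sample to any polynomial accuracy in total variation, with an output that is always sorted. We also prove that inversion is suboptimal by an unbounded factor.

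## 1 Introduction

Portfolios that rank assets by an impact factor depend on the joint law of the sorted factors and of the returns attached to them [Lo and Zhang, 2021]. A neural simulator for such a portfolio has to output $N$ ranked pairs at once. We ask how large it must be.

Pachebat [2025] gave a first answer for uniform OS. Through Sukhatme's representation, a scalar block with $\mathcal O(\varepsilon^{-2}\ln\varepsilon^{-1})$ parameters, applied to every coordinate, yields error $\mathcal O(\varepsilon\ln N)$. That work leaves IOS open and has no lower bound. Its block is evaluated $N$ times, so the size of the full network is $N$ times the price of accuracy. A better scalar approximation lowers this price but keeps the product.

We show that for the usual models the product can be replaced by a sum: a constant for each asset, plus a price of accuracy that is paid once. We also find exactly which laws allow this, and what all the others cost. The answer is an entropy. A ReLU network produces an affine image of uniform noise at constant cost, and pays a constant for each bit needed to say which affine image to use. No architecture does better by more than a constant factor.

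**Contributions.** (i) Matching upper and lower bounds on the size per asset of IOS generators for every integrable law, with a necessary and sufficient condition for bounded cost; (ii) sorted generators of optimal size $\mathcal O(N)$ with total variation error $N^{-A}$ for positive smooth densities; (iii) a separation between generating a law and approximating its inverse cdf.

## 2 Background

Let $(X_i,Y_i)_{i\le N}$ be i.i.d. with law $\mu$ on $\mathbb R\times\mathbb R^d$ and finite first moment. Sort the pairs by $X$, breaking ties at random. This gives the OS $X_{r:N}$ and the IOS $Y_{[r:N]}$, whose joint law we denote by $\mu_N$. Logarithms written $\log$ are in base 2, $H(p)=\sum_jp_j\log(1/p_j)$, and $W_1$ is the Wasserstein distance for the Euclidean norm. The constants $c,C>0$ depend only on $d$ unless stated otherwise, and may change from line to line.

**IOS representation.** Let $F$ be the cdf of $X$, and let $\kappa_u$ be the law of $Y$ given $X=F^{-1}(u)$. With uniform OS $U_{r:N}$, one may take

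$$X_{r:N}=F^{-1}(U_{r:N}),\qquad Y_{[r:N]}\sim\kappa_{U_{r:N}},\tag{1}$$

where the $Y_{[r:N]}$ are independent given the $U_{r:N}$ [David and Nagaraja, 2004].

**Markov recursion.** Suppose that $\mu$ has a density $f$, and put $\bar F=1-F$ and $n=N-r+1$. Given the first $r-1$ pairs, with $X_{r-1:N}=x$, the vector $\big(N(X_{r:N}-x),Y_{[r:N]}\big)$ has density

$$g_{r,x}(t,y)=\frac{n}{N\bar F(x)}\Big(\frac{\bar F(x+t/N)}{\bar F(x)}\Big)^{n-1}f(x+t/N,y),\qquad t\ge0.\tag{2}$$

The uniform and exponential cases correspond to the representations of Schucany [1972] and Sukhatme [1937].

**Generators.** As in Yarotsky [2017], a network is an acyclic graph. Each hidden unit applies $\sigma(x)=\max(x,0)$ to an affine function of inputs and earlier units, and output units are affine. The *size* is the number of connections plus the number of hidden and output units. It thus counts all weights and biases, including repeated ones. A *generator* is a network fed with any number of i.i.d. $\mathrm{Unif}(0,1)$ inputs. It is *sorted* if $\hat X_1\le\dots\le\hat X_N$ for every input. The expected error per coordinate is

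$$\overline W(P,P')=\inf\ \frac1N\sum_{r=1}^N\mathbb E|Z_r-Z_r'|,$$

where the infimum is over couplings of $Z\sim P$ and $Z'\sim P'$. Let $\mathcal C_\mu(N,\varepsilon)$ be the least size of a generator whose law is within $\varepsilon$ of $\mu_N$ in $\overline W$.

**Cells and entropy.** A *cell* is the law of $AU+b$, where $U$ is uniform on $[0,1]^d$ and $A$ is any $d\times d$ matrix. For $d=1$, the cells are the point masses and the uniform laws on intervals. The *cell entropy* of a law $\nu$ is

$$\mathcal H(\nu)=\inf\Big\{H(p):\ \nu=\sum_{j\ge1}p_j\gamma_j\ \text{ with cells }\gamma_j\Big\},\qquad\inf\emptyset=\infty.$$

A *scheme* is a list of finite cell mixtures $\nu_1,\dots,\nu_m$, of any length $m$, with weight vectors $p^1,\dots,p^m$. Its entropy is $\frac1m\sum_iH(p^i)$, and its error is $\int_0^1W_1(\kappa_u,\nu_{\lceil mu\rceil})\,du$. The *rate* $R_\mu(\varepsilon)$ is the infimum of the entropies of schemes with error less than $\varepsilon$. It is finite for every $\varepsilon>0$.

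## 3 Theory

The first theorem holds for every law, and the second strengthens the metric for smooth laws. All proofs are in Appendix C.

**Theorem 1** (Coding theorem)**.** *For every $\mu$ with finite first moment and every $\varepsilon>0$,*

$$c\big(1+R_\mu(C\varepsilon)\big)\le\liminf_{N\to\infty}\frac{\mathcal C_\mu(N,\varepsilon)}N\le\limsup_{N\to\infty}\frac{\mathcal C_\mu(N,\varepsilon)}N\le C\big(1+R_\mu(\varepsilon)\big).\tag{3}$$

*The upper bound is attained by sorted generators. Moreover,*

$$\lim_{\varepsilon\downarrow0}R_\mu(\varepsilon)=\int_0^1\mathcal H(\kappa_u)\,du.\tag{4}$$

*In particular, the size per asset stays bounded as $\varepsilon\to0$ if and only if this integral is finite.*

**Theorem 2** (Linear size in total variation)**.** *Let $\mu$ have a positive $C^\infty$ density $f$ on the closed cube $[0,1]^{1+d}$, and let $A>0$. For all large $N$, there is a sorted generator of size at most $C_{f,A}\,N$ whose law is within $N^{-A}$ of $\mu_N$ in total variation.*

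**Theorem 3** (Generation versus inversion)**.** *Let $N\ge1$ and $0<\varepsilon\le1/2$.*

*(i) Some generator of size at most $C\big(N+\varepsilon^{-1}\log^2\varepsilon^{-1}\big)$ is within $\varepsilon$, in $\overline W$, of $N$ independent standard exponentials.*

*(ii) Suppose that a generator has $U_1,\dots,U_N$ among its inputs, and that its outputs satisfy $\frac1N\sum_r\mathbb E|\hat E_r+\ln(1-U_r)|\le\varepsilon$. Then it has at least $\frac N2\log\varepsilon^{-1}-CN$ hidden units.*

**Discussion and intuition.** A sequential sampler can be fast on average by seldom visiting its expensive branches. A feedforward network pays for every branch it contains. With $N$ outputs, however, a branch of probability $p$ is needed only about $Np$ times. We build that many copies and connect them to the outputs that request them, through routers of linear size. Summing over a Huffman tree gives the entropy.

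For the converse, condition on which hidden units are active. With $s$ hidden units this reveals at most $s$ bits, and the output becomes log-concave. Each asset receives at most $s/N$ of these bits on average. The main difficulty is that the resulting mixture may still have exponentially many components. Lemma 6 rebuilds them from a few points of a net that depends only on the target law, and so turns small mutual information into small entropy. The argument allows any depth, any weights and any log-concave latent law, including the Gaussian.

In $\overline W$ the sorted factors concentrate, so the cost in Theorem 1 comes from the returns. Total variation also sees spacings, extremes and all dependence between ranks. Theorem 2 uses the fact that the kernel (2) is almost independent of the current state, so that only a small fraction of ranks needs individual treatment. Its size is optimal in order because there are $N(d+1)$ outputs. By comparison, a network that sorts $N$ uniform inputs exactly with probability $1/2$ needs $\log(N!/2)$ hidden units, since each activation pattern serves at most one permutation.

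## 4 Examples

**Log-concave returns.** Cell entropy does not increase under affine maps. By Lemma 4 and fact (B4), every log-concave law therefore has $\mathcal H\le C$. All jointly Gaussian models have a cost per asset bounded by a constant that depends only on $d$.

**Heavy tails.** For $d=1$, a density of total variation $V$ has $\delta_\ell\le2^{-\ell}V$ in Lemma 4, so its cell entropy is finite if its mean is. Bounded cost follows for every integrable model $Y=m(X)+s(X)\xi$ with independent Student or Pareto noise $\xi$. No regularity of $m$, $s$ or $F$ is needed.

**Discrete returns.** Only point masses can occur in a decomposition of a purely atomic law. Its cell entropy is thus its Shannon entropy.

**Unbounded cost.** A nonatomic law whose support contains no segment has $\mathcal H=\infty$. Examples are the uniform laws on a circle and on a Cantor set of positive measure. A bounded density is therefore not enough for bounded cost.

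**Copulas.** Theorem 2 covers the Frank copulas and the Farlie–Gumbel–Morgenstern copulas with parameter in $(-1,1)$. Dropping the returns, it also covers the OS of any positive smooth density on $[0,1]$.

## 5 Discussion

**Related work.** Bailey and Telgarsky [2018] convert uniform into normal noise at size polylogarithmic in $\varepsilon^{-1}$, and obtain lower bounds by counting affine pieces. Perekrestenko et al. [2021], Yang et al. [2022] and Huang et al. [2026] give rates for general targets. Applied to each coordinate, these constructions have a cost per asset that grows as $\varepsilon\to0$. ReLU constructions for sorting and selection appear in Huybrechs [2025] and Dutta et al. [2026].

Entropy governs the number of random bits used by a sequential sampler [Knuth and Yao, 1976], and mixtures with a cheap dominant component are classical [Devroye, 1986]. Savings from evaluating many copies of a circuit go back to Uhlig [1974]. The dyadic decomposition and its finite entropy for log-concave densities are due to Li and El Gamal [2017]; Lemma 4 is a variant of their result. Our router adapts the dense and sparse blocks of Asharov et al. [2020, 2021]. The information inequality in Lemma 5 follows the converse of Wyner [1975], and Theorem 2 uses the splitting of Nummelin [1978].

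**Limitations.** The results concern existence, and we report no training experiments. The networks are deep, use steep ramps and inherit large constants from sorting networks. In Theorem 1, the value of $N$ from which the bounds apply depends on $\mu$ and $\varepsilon$. Theorem 2 does not cover unbounded supports. An architecture with shared weights can have fewer distinct parameters than our size, but the lower bounds still apply to the number of units it evaluates.

**Conclusion and outlook.** The cost per asset of generating a ranked sample is, up to constants, one plus an entropy of the returns given the factor. It remains open whether the same cost is attainable at bounded depth, and how the constants must grow with $d$.

## References

M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3, 1983.

G. Asharov, I. Komargodski, W.-K. Lin, K. Nayak, E. Peserico, and E. Shi. OptORAMa: Optimal oblivious RAM. In *EUROCRYPT*, 2020.

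G. Asharov, W.-K. Lin, and E. Shi. Sorting short keys in circuits of size $o(n\log n)$. In *SODA*, 2021. arXiv:2010.09884.

B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. In *NeurIPS*, 2018.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

H. A. David and H. N. Nagaraja. *Order Statistics*. Wiley, 2004.

L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

A. Dutta, I. Safran, and P. Valiant. The median is easier than it looks: Approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219, 2026.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

L. Huang, L. Pang, T. Wang, and J. Lin. Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences. arXiv:2612.36284, 2026.

D. Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

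D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*. Academic Press, 1976.

C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 63, 2017.

A. W. Lo and R. Zhang. Quantifying the impact of impact investing. SSRN 3944367, 2021.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

J. Pachebat. Neural generative modeling of order statistics. 2025.

D. Perekrestenko, L. Eberhard, and H. Bölcskei. High-dimensional distribution generation through deep neural networks. *Partial Differential Equations and Applications*, 2, 2021.

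N. Pippenger. Self-routing superconcentrators. *Journal of Computer and System Sciences*, 52, 1996.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

W. R. Schucany. Order statistics in simulation. *Journal of Statistical Computation and Simulation*, 1, 1972.

P. V. Sukhatme. Tests of significance for samples of the $\chi^2$-population with two degrees of freedom. *Annals of Eugenics*, 8, 1937.

D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes*, 15, 1974.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

Y. Yang, Z. Li, and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145, 2022.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

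## A Algorithms

**Algorithm 1: $n$ draws from a finite cell mixture** (notation of Section C.1)

*Input:* a Huffman tree for the weights, with $m_v$ slots at each node $v$.

1. Activate $n$ slots of the root.
2. Visit the internal nodes $v$ from the root down. Each slot of $v$ chooses a child $w$ with probability $p_w/p_v$, using a fresh coin. For each child $w$, a router joins the active slots that chose $w$ to distinct slots of $w$, which become active.
3. Each slot of leaf $j$ draws from the $j$-th cell, using fresh inputs.
4. Return these values to the root along the routed paths.

**Algorithm 2: Sampling OS and IOS by splitting (2)** (notation of Section C.4)

1. In each run, draw proposals $(t_r,\hat Y_r)\sim\nu$ by Algorithm 1, and flag each rank independently with probability $p$.
2. For flagged $r$ in increasing order, replace $(t_r,\hat Y_r)$ by a draw from $q_{r,x}$, where $x=N^{-1}\sum_{i<r}t_i$.
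3. Set $\hat X_r=N^{-1}\sum_{i\le r}t_i$ for $r\le N_0$. Draw the last $N-N_0$ pairs by rejection and sort them.
4. Return $(\max_{i\le r}\hat X_i,\ \hat Y_r)$ for $r\le N$.

## B Results Used in the Proofs

**(B1)** [Yarotsky, 2017, Thm. 1 and Prop. 3] A function on $[0,1]^t$ whose derivatives up to order $n$ are bounded by 1 can be approximated uniformly within $\eta\in(0,1)$ at size $\mathcal O_{t,n}(\eta^{-t/n}(1+\ln\eta^{-1}))$. Multiplication on $[-1,1]^2$ can be approximated within $\eta$ at size $\mathcal O(1+\ln\eta^{-1})$.

**(B2)** [Ajtai et al., 1983] A fixed arrangement of $\mathcal O(n\log n)$ compare-and-swap operations sorts $n$ keys.

**(B3)** [Pippenger, 1996; for the circuit form see Asharov et al., 2021, Sec. 2.1] There are an acyclic graph with $n$ sources, $n$ sinks and $\mathcal O(n)$ edges, and a Boolean circuit of size $\mathcal O(n\log n)$, with the following property. Given equally many marked sources and sinks, the circuit outputs the edges of vertex-disjoint paths joining them.

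**(B4)** A law is *log-concave* if it is a point mass or has a log-concave density on an affine subspace. This class is closed under affine maps and under conditioning on convex sets [Prékopa, 1973]. A log-concave density $g$ on $\mathbb R^t$ with mean 0 and identity covariance satisfies $g\le C_t$ everywhere and $g\ge c_t$ on the ball of radius $1/9$ [Lovász and Vempala, 2007, Thm. 5.14]. The convex set $\{g\ge c_t/2\}$ contains this ball and has volume at most $2/c_t$, so its diameter is bounded. Log-concavity along rays then gives $g(y)\le C'_te^{-c'_t|y|}$.

**(B5)** [Haussler and Welzl, 1987; Matoušek, 2002, Ch. 10] Intersections of $2d$ closed half-spaces have bounded VC dimension. Hence, for every law $\nu$ on $\mathbb R^d$ and every $k\ge1$, some set of at most $C4^k$ points meets every such intersection of $\nu$-mass at least $2^{-k}$.

**(B6)** [Cover and Thomas, 2006] A Huffman tree has mean leaf depth at most $H(p)+1$. If $\sum_lw(l)\le1$, then $H(L)\le\mathbb E\log(1/w(L))$. For every event $E$, $\mathrm{KL}(P\|\nu)\ge P(E)\log(1/\nu(E))-1$. If $Z_1,\dots,Z_N$ are independent, then $\sum_rI(J;Z_r)\le H(J)$.

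## C Proofs

### C.1 Sampling a mixture in bulk

For $b\in\{0,1\}$ and $|x|\le M$,

$$bx=\sigma\big(x-M(1-b)\big)-\sigma\big(-x-M(1-b)\big).$$

Also, $\sigma(x/\eta)-\sigma(x/\eta-1)=\mathbf 1\{x>0\}$ unless $0<x<\eta$. Thus additions, Boolean gates, comparisons of integers, clipping and conditional swaps of bounded numbers are exact at size $\mathcal O(1)$.

A test $\mathbf 1\{V>0\}$ on a random variable fails with probability $\mathbb P(0<V<\eta)$. This tends to 0 with $\eta$, and $\eta$ does not affect the size. Each construction has finitely many such tests, including its coin flips. We treat them as exact, at the price of an arbitrarily small error in total variation.

**Lemma 1.** *Let $\tau:\{0,1\}^B\to\{0,1\}^L$ and $2^B\le q\le16^B$. A network of size $\mathcal O(q(B+L))$ evaluates $\tau$ at $q$ arguments.*

*Proof.* Identify strings with integers. Conversion in either direction costs $\mathcal O(1)$ per bit. We form records (key, value, tag). For each $x\in\{0,\dots,2^B-1\}$, take the constant record $(2x,\tau(x)-\tau(x-1),0)$, where $\tau(-1)=0$. For the $i$-th argument $x_i$, take $(2x_i+1,0,i)$.

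Sort by key and replace the values by their prefix sums. The record with tag $i\ge1$ now holds $\tau(x_i)$. Sort by tag to restore the order. By (B2), each sort costs $\mathcal O(q\log q)=\mathcal O(qB)$. ∎

An *$(n,m,k)$-router* is an acyclic graph with $n$ sources and $m$ sinks, together with a control network. Given at most $k$ marked sources, the control network outputs the edge indicators of vertex-disjoint paths from these sources to sinks. The size of a router is that of its graph plus that of its control network.

Bounded values can be carried along the paths, in either direction, at cost $\mathcal O(1)$ per edge: each vertex adds the incoming values multiplied by the edge indicators. Counting the marked sources and marking as many initial sinks, (B3) gives for $m\le n$ an $(n,m,m)$-router with $\mathcal O(n)$ edges and control size $\mathcal O(n\log n)$. We call it the basic router.

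**Lemma 2.** *For powers of two $n$ and $m\ge8$, there is an $(n,m,m/8)$-router of size $\mathcal O(n+m)$.*

*Proof.* The case $n\le m$ is trivial. Otherwise we chain $(n',n'/2,n'/16)$-routers for $n'=n,n/2,\dots,2m$. Each stage obtains its marks along the paths of the previous one. It suffices to build an $(n,n/2,n/16)$-router of size $\mathcal O(n)$. For bounded $n$, the basic router does this.

For large $n$, let $B$ be the power of two in $(\frac14\log n,\frac12\log n]$. Split the sources into $q=n/B$ blocks of length $B$, and note that $2^B\le q\le16^B$. Call a block *dense* if it has more than $B/4$ marks. At most $q/4$ blocks are dense.

Attach to each block the graph of a basic $(B,B/4,B/4)$-router, to be used when the block is not dense. Its $\mathcal O(B)$ edge indicators are the same function of the marks in every block. By Lemma 1, all of them together cost $\mathcal O(qB)=\mathcal O(n)$.

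For the dense blocks, take $B$ copies of the graph of a basic $(q,q/4,q/4)$-router. Attach the $i$-th copy to the $i$-th source of every block. One control network, of size $\mathcal O(q\log q)=\mathcal O(n)$, routes the dense blocks in all copies. Send the marks along these paths and keep only the paths that carry one. The two parts have $n/4+n/4$ sinks. ∎

**Lemma 3.** *Let $\nu$ be a mixture of $K$ cells with weights $p$, let $n\ge1$ and let $0<\delta<1$. Some generator of size at most*

$$C\big(n(1+H(p))+K\log(2K/\delta)\big)$$

*is within $\delta$ of $\nu^{\otimes n}$ in total variation.*

*Proof.* Discard zero weights and take a Huffman tree, which has fewer than $2K$ nodes. Let $p_v$ be the total weight of the leaves below $v$. By (B6), $\sum_vp_v\le H(p)+2$. Let $m_v$ be the least power of two with

$$m_v/8\ge2np_v+\ln(4K/\delta).$$

Run Algorithm 1 with the routers of Lemma 2. Its size is at most $C\sum_vm_v$, as required.

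Compare it with $n$ requests that walk down the tree independently and then draw from their leaf cells. This ideal procedure has law $\nu^{\otimes n}$. In Algorithm 1, the slots occupied at a node are determined by the coins at its strict ancestors. As long as no router is overloaded, distinct requests occupy distinct slots, so they read independent fresh inputs. By induction down the tree, the two procedures can be coupled to agree unless some node $v$ receives more than $m_v/8$ ideal requests.

The number $S_v$ of these requests is binomial, and $\mathbb Ee^{S_v}\le e^{(e-1)np_v}$. Hence $\mathbb P(S_v>m_v/8)\le\delta/(4K)$. A union bound gives $\delta/2$, and we allow another $\delta/2$ for the coin flips. ∎

### C.2 From log-concave laws to cells

We will use the following *truncation*. In a countable cell mixture with finite first moment, merge all but finitely many components into one point mass at 0. This does not increase the entropy, and the change in $W_1$ can be made arbitrarily small.

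Let $1\le t\le d+1$. For a dyadic cube $Q\subset v+[0,1)^t$ of side $2^{-\ell}$, with $\ell\ge0$ and $v\in\mathbb Z^t$, set

$$w(Q)=2^{-(t+1)\ell-1}\prod_{i\le t}\frac1{3(1+|v_i|)^2}.$$

Then $\sum_Qw(Q)\le1$. For a probability density $g$ on $\mathbb R^t$, let $g_\ell$ equal the essential infimum of $g$ on each dyadic cube of side $2^{-\ell}$, and put $\delta_\ell=1-\int g_\ell$.

**Lemma 4.** *If $\sum_\ell\delta_\ell<\infty$, then $g$ is the density of a uniform point in a random dyadic cube $Q$ with*

$$\mathbb E\log\frac1{w(Q)}\le C\Big(1+\sum_{\ell\ge0}\delta_\ell+\int g(y)\log(1+|y|)\,dy\Big).\tag{5}$$

*If $g$ is log-concave and $g(y)\le C_0e^{-c_0|y|}$, the right side is bounded in terms of $d,c_0,C_0$.*

*Proof.* Since $\delta_\ell\to0$, we have $g=g_0+\sum_{\ell\ge1}(g_\ell-g_{\ell-1})$ almost everywhere. Each term is a nonnegative combination of indicators of cubes of one level. In the resulting mixture, the level exceeds $\ell$ with probability $\delta_\ell$, so its mean is $\sum_\ell\delta_\ell$. Also $|v_i|\le1+|y|$ for $y\in Q$. This proves (5).

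In the log-concave case, $\{g>s\}$ is convex and lies in a ball of radius $c_0^{-1}\ln(C_0/s)$, whose surface area bounds its own. A point with $g>s\ge g_\ell$ lies in this set, within $\sqrt t\,2^{-\ell}$ of its boundary. These points have volume at most $\sqrt t\,2^{-\ell}$ times the surface area. Integrating over $0<s<C_0$ gives $\delta_\ell=\mathcal O(2^{-\ell})$. The integral in (5) is bounded by the exponential decay. ∎

**Lemma 5.** *In a generator with $s$ hidden units, let $J\in\{0,1\}^s$ record which preactivations are positive. Given any value of $J$ of positive probability, the inputs and outputs are jointly log-concave. For independent $Z_1,\dots,Z_N$ on the same probability space, $\sum_rI(J;Z_r)\le s$.*

*Proof.* Order the units along the graph. Once the pattern of the earlier units is fixed, the next preactivation is affine in the input. So $\{J=j\}$ is an intersection of half-spaces, and the network is affine on it. Apply (B4), and then (B6) with $H(J)\le s$. ∎

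**Lemma 6.** *Let $J$ take finitely many values. Let $Y$ have an integrable law $\nu$ on $\mathbb R^d$, with conditional laws $P_j$ given $J=j$. Let the laws $\rho_j$ be log-concave, and put $\xi_j=W_1(P_j,\rho_j)$. For every $\eta>0$, there is a finite cell mixture $\nu'$ with weights $p$ such that*

$$H(p)\le C\big(1+I(J;Y)\big),\qquad W_1(\nu,\nu')\le C\,\mathbb E\xi_J+\eta.$$

*Proof.* Let $G_k$, $k\ge1$, be the sets given by (B5) for $\nu$. They do not depend on $j$.

Put $a=1/(100d)$. In $\mathbb R^t$, let $z_0=0$ and $z_i=\mathbf e_i/10$ for $1\le i\le t$. By (B4), there is $\alpha\in(0,1/3]$, depending only on $d$, with the following property. For $t\le d$, every centered log-concave law with identity covariance gives mass at least $3\alpha$ to each cube $z_i+[-a/2,a/2]^t$. Put $\Lambda=2/(a\alpha)$.

*Choosing a frame.* Fix $j$, and write $\xi=\xi_j$ and $D_j=\mathrm{KL}(P_j\|\nu)$. Couple $Y'\sim P_j$ and $V\sim\rho_j$ so that $\mathbb E|Y'-V|=\xi$. Use orthonormal coordinates centered at $\mathbb EV$ in which $V$ has diagonal covariance, with standard deviations $s_1\ge\dots\ge s_d$. Let $t$ be the number of $s_l$ that exceed $\Lambda\xi$, and set $\pi(y)=(y_l/s_l)_{l\le t}$.

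For each $i\in\{0,\dots,t\}$, the event $\pi(V)\in z_i+[-a/2,a/2]^t$ has probability at least $3\alpha$. By Markov's inequality, each of the events

$$|Y'-V|\le\xi/\alpha,\qquad|(V_l)_{l>t}|\le\sqrt d\,\Lambda\xi/\alpha$$

fails with probability at most $\alpha$. Moreover $\xi/\alpha\le as_l/2$ for $l\le t$. Therefore the box

$$\Pi_i=\big\{y:\ \pi(y)\in z_i+[-a,a]^t,\ \ |y_l|\le(1+\sqrt d\,\Lambda)\xi/\alpha\ \text{ for }l>t\big\}$$

satisfies $P_j(\Pi_i)\ge\alpha$. By (B6), $\nu(\Pi_i)\ge2^{-k}$ with $k=\lceil(D_j+1)/\alpha\rceil$. Choose $x_i\in\Pi_i\cap G_k$ and define

$$\phi(z)=x_0+\sum_{i=1}^tz^{(i)}(x_i-x_0),\qquad z=(z^{(1)},\dots,z^{(t)})\in\mathbb R^t.$$

*Rebuilding $\rho_j$ in this frame.* The linear part of $\pi\circ\phi$ is within $2at\le1/50$ of $\mathrm{Id}/10$ in operator norm, and $|\pi(\phi(0))|\le1$. Hence $Z=(\pi\circ\phi)^{-1}(\pi(V))$ is well defined. By (B4), it has a log-concave density bounded by $Ce^{-c|z|}$.

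The vectors $\phi(Z)$ and $V$ have the same first $t$ coordinates. Their other coordinates have expected absolute value at most $C\xi$, because $x_i\in\Pi_i$ and $\mathbb E|Z|\le C$. Thus

$$W_1\big(P_j,\mathrm{Law}(\phi(Z))\big)\le C\xi_j.\tag{6}$$

By Lemma 4, $Z$ is distributed as a uniform point in a random dyadic cube $Q$ with $\mathbb E\log(1/w(Q))\le C$. Given $Q$, the law of $\phi(Z)$ is a cell. If $t=0$, this cell is the point mass at $x_0$, and we set $w(Q)=1$.

*Counting.* Now let $j=J$ be random. The cell is determined by the label $(k,t,x_0,\dots,x_t,Q)$, without further reference to $J$. Give this label the weight

$$2^{-k}\,(d+1)^{-1}\,|G_k|^{-(t+1)}\,w(Q).$$

These weights sum to at most 1. Since $\mathbb ED_J=I(J;Y)$, (B6) bounds the entropy of the label by $C(1+\mathbb Ek)\le C(1+I(J;Y))$. By (6) and convexity of $W_1$, the corresponding mixture is within $C\,\mathbb E\xi_J$ of $\nu$. Truncation makes it finite. ∎

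### C.3 Proof of Theorem 1

The map $u\mapsto\kappa_u$ is measurable into the separable space of integrable laws with metric $W_1$, and $\int W_1(\kappa_u,\delta_0)\,du=\mathbb E|Y|<\infty$. It is therefore an $L_1$ limit of step maps $u\mapsto\nu_{\lceil mu\rceil}$ with finitely supported values. In particular, $R_\mu(\varepsilon)<\infty$.

For integrable laws $\nu_1,\dots,\nu_m$ and $i(r)=\lceil mr/N\rceil$, we claim that

$$\limsup_{N\to\infty}\overline W\Big(\mathrm{Law}\big((Y_{[r:N]})_r\big),\bigotimes_r\nu_{i(r)}\Big)\le\int_0^1W_1(\kappa_u,\nu_{\lceil mu\rceil})\,du.\tag{7}$$

By (1), the distance is at most $\frac1N\sum_r\mathbb EW_1(\kappa_{U_{r:N}},\nu_{i(r)})$. If $i(r)$ is replaced by $\lceil mU_{r:N}\rceil$, this average equals the integral. The replacement affects a vanishing expected fraction of the ranks, since $\max_r|U_{r:N}-r/N|\to0$ in probability. It changes each term by at most $\max_{i,i'}W_1(\nu_i,\nu_{i'})$. This proves (7).

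**Upper bound.** Output the nondecreasing constants $\hat X_r=\mathbb EX_{r:N}$. Let $F_N$ be the empirical cdf. Comparison with an independent sample and Jensen's inequality give

$$\frac1N\sum_r\mathbb E|X_{r:N}-\hat X_r|\le2\int\mathbb E|F_N(x)-F(x)|\,dx\longrightarrow0.$$

The convergence is dominated, because the integrand is at most $2\min(F,1-F)$.

Fix a scheme with error less than $\varepsilon$ and entropy at most $R_\mu(\varepsilon)+1$. For each $i$, use Lemma 3 to draw from $\nu_i$ at the ranks with $i(r)=i$, of which there are at most $N/m+1$. Clip the outputs to a cube containing all the cells. By (7), for a small fixed $\delta$ the total error is below $\varepsilon$ once $N$ is large. The size is at most $CN(1+R_\mu(\varepsilon))$ plus a term independent of $N$.

**Lower bound.** Fix a step map with values $\kappa'_1,\dots,\kappa'_m$ at $L_1$ distance less than $\varepsilon$ from $\kappa$. Take a generator with $s$ hidden units and error at most $\varepsilon$. By (7), for large $N$ its inputs can be coupled with independent variables $Y'_r\sim\kappa'_{i(r)}$ so that

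$$\frac1N\sum_r\mathbb E|\hat Y_r-Y'_r|\le3\varepsilon.$$

Let $J$ be the activation pattern. For each $r$, apply Lemma 6 to $(J,Y'_r)$ with $\eta=\varepsilon$, taking for $\rho_j$ the law of $\hat Y_r$ given $J=j$. This law is log-concave by Lemma 5, and $\mathbb E\xi_J\le\mathbb E|\hat Y_r-Y'_r|$.

The resulting $N$ mixtures form a scheme. By Lemma 5, its entropy is at most $C(1+s/N)$. Its error is less than $C\varepsilon$ for large $N$, because $i(\lceil Nu\rceil)=\lceil mu\rceil$ outside a set of measure at most $m/N$. Hence $R_\mu(C\varepsilon)\le C(1+s/N)$. The generator has at least $s+N$ units, which proves (3).

**The limit (4).** For $\lambda>0$ and an integrable law $\nu$, set

$$\mathcal H_\lambda(\nu)=\inf\Big\{H(p)+\lambda W_1\Big(\nu,\sum_jp_j\gamma_j\Big)\Big\},$$

where the infimum is over finite cell mixtures. This function is $\lambda$-Lipschitz and nondecreasing in $\lambda$. By truncation it is at most $\mathcal H(\nu)$. We show that $\mathcal H_\lambda\uparrow\mathcal H$, which also proves that $\mathcal H$ is measurable.

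Suppose that $h=\sup_\lambda\mathcal H_\lambda(\nu)<\infty$. There are finite mixtures $\sum_jp^n_j\gamma^n_j\to\nu$ in $W_1$ with $H(p^n)\le h+1/n$. List the weights in decreasing order. Then $p^n_j\le1/j$, so $\sum_{j>K}p_j^n\le(h+1)/\log K$. Along a subsequence, $p^n$ therefore converges in $\ell_1$ to a probability vector $p$.

If $p_j>0$, the first moments of the $\gamma_j^n$ stay bounded. Since $\mathbb E|AU+b|$ is a norm on pairs $(A,b)$, along a diagonal subsequence each such $\gamma^n_j$ converges to a cell $\gamma_j$. Thus $\nu=\sum_jp_j\gamma_j$, and $H(p)\le h$ by Fatou's lemma. So $\mathcal H(\nu)\le h$.

Now put $h_*=\int\mathcal H(\kappa_u)\,du$. A scheme with error less than $\varepsilon$ has entropy at least $\int\mathcal H_\lambda(\kappa_u)\,du-\lambda\varepsilon$. Letting $\varepsilon\to0$ and then $\lambda\to\infty$ gives $\lim_{\varepsilon\downarrow0}R_\mu(\varepsilon)\ge h_*$.

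Conversely, suppose that $h_*<\infty$, and fix $\varepsilon$ and $\lambda>(h_*+1)/\varepsilon$. Take a step map within $\eta$ of $\kappa$. For each of its values, choose a mixture attaining $\mathcal H_\lambda$ within $\eta$. The resulting scheme satisfies

$$\text{entropy}+\lambda\cdot\text{error}\le h_*+(2\lambda+1)\eta.$$

For small $\eta$ its error is less than $\varepsilon$. Letting $\eta\to0$ gives $R_\mu(\varepsilon)\le h_*$. ∎

### C.4 Proof of Theorem 2

Here constants may depend on $f$ and $A$. An event is *negligible* if its probability is $\mathcal O(N^{-A-1})$. Set

$$N_0=N-\lceil N^{0.9}\rceil,\qquad T=\lceil\ln^2N\rceil,\qquad\Omega=[0,T)\times[0,1)^d,\qquad a=\frac1{10(d+1)}.$$

Call $x\in[0,1]$ *typical at step $r$* if $|F(x)-(r-1)/N|\le N^{-0.4}$, and let $X_{0:N}=0$. By Hoeffding's inequality and a union bound, every $X_{r-1:N}$ is typical at step $r$ outside a negligible event.

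**Step 1: the kernel is almost constant on long runs.** Split $\{1,\dots,N_0\}$ into $\mathcal O(N^{0.4})$ *runs* of at most $N^{0.6}$ consecutive ranks. For a run starting at $r_0$, define $\bar x\in[0,1]$ by $F(\bar x)=(r_0-1)/N$, and put

$$\bar g(t,y)=e^{-F'(\bar x)t}f(\bar x,y).$$

Let $r$ lie in this run, and let $x$ be typical at step $r$. In (2) we have $n/N\ge N^{-0.1}$ and $\bar F(x)=n/N+\mathcal O(N^{-0.4})$. In particular $x+T/N<1$. Also $|x-\bar x|=\mathcal O(N^{-0.4})$. So for $t\le T$,

$$\frac n{N\bar F(x)}=1+\mathcal O(N^{-0.3}),\qquad(n-1)\ln\frac{\bar F(x+t/N)}{\bar F(x)}=-F'(\bar x)t+\mathcal O(TN^{-0.3}).$$

It follows that

$$g_{r,x}=\big(1+\mathcal O(N^{-1/4})\big)\,\bar g\quad\text{on }\Omega.\tag{8}$$

The mass of $g_{r,x}$ outside $\Omega$ is $\big(\bar F(x+T/N)/\bar F(x)\big)^n\le e^{-cT}$.

**Step 2: splitting.** Let $h$ be the power of two in $(N^{-a}/2,N^{-a}]$. Write $\lfloor z\rfloor_h$ for the lower corner of the dyadic cube of side $h$ containing $z$. Define

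$$\underline g(z)=(1-C_1h)\,\bar g(\lfloor z\rfloor_h)\,\mathbf 1_\Omega(z),\qquad p=1-\int\underline g.$$

The function $\ln\bar g$ is uniformly Lipschitz. By (8), for a large enough constant $C_1$,

$$(1-2C_1h)\,g_{r,x}\le\underline g\le(1-h)\,g_{r,x}\quad\text{on }\Omega.$$

Thus $h\le p\le Ch$, and

$$g_{r,x}=(1-p)\,\nu+p\,q_{r,x},\qquad\nu=\frac{\underline g}{1-p},\qquad q_{r,x}=\frac{g_{r,x}-\underline g}p.\tag{9}$$

Both $\nu$ and $p$ depend only on the run. The probability density $q_{r,x}$ is bounded by a constant $C_2$ on $\Omega$, and has mass at most $e^{-cT}/h$ outside it. By (9), lines 1 and 2 of Algorithm 2, performed exactly, reproduce the first $N_0$ pairs as long as the states are typical.

**Step 3: the proposals.** Each dyadic cube of side $2^{-\ell}\le1$ is contained in $\Omega$ or disjoint from it. In the first case, $\nu$ varies on the cube by a factor $1+\mathcal O(2^{-\ell})$, and it is constant there if $2^{-\ell}\le h$. Also, $\nu$ decays exponentially in $t$.

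Lemma 4 therefore writes $\nu$ as a mixture of $K=\mathcal O(Th^{-d-1})=\mathcal O(TN^{0.1})$ cells in $\mathbb R^{d+1}$, with entropy $\mathcal O(1)$. Lemma 3, with $\delta=N^{-A-2}$, generates the proposals of one run at size $\mathcal O(N^{0.6})$. All proposals and flags together cost $\mathcal O(N)$.

**Step 4: one correction.** We build a generator of size $\mathcal O(N^{a/2})$ with additional inputs $(r,x)$. For typical $x$, its law will be within $N^{-A-2}$ of $q_{r,x}$.

Draw $T^2$ independent uniform pairs $(z_i,V_i)\in\Omega\times[0,1]$. Return the first $z_i$ with $C_2V_i<q_{r,x}(z_i)$, or 0 if there is none. Each trial succeeds with probability at least $c/T$, so all trials fail with probability at most $e^{-cT}$. On success, the output has law $q_{r,x}$ conditioned on $\Omega$. It suffices to evaluate $q_{r,x}(z)$ within $N^{-A-3}$. A decision then changes with probability $\mathcal O(T^2N^{-A-3})$, and the returned point itself carries no rounding error.

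The corner $\lfloor z\rfloor_h$ is found with $\mathcal O(\log N)$ comparisons. The functions $F$, $f$ and $s\mapsto e^{-F'(\bar x)s}$ are smooth on unit cubes, uniformly in $\bar x$. By (B1) with a large smoothness index, each can be evaluated within any prescribed negative power of $N$ at size $\mathcal O(N^{a/4})$.

By (2) and (9), $q_{r,x}(z)$ is obtained from such values by a bounded number of sums, products, reciprocals of numbers in $[1/N,1]$, and integer powers, with exponent at most $N$, of numbers in $[0,1]$. Here we use $e^{-F'(\bar x)t}=(e^{-F'(\bar x)t/T})^T$, and we clip arguments to these ranges. This calculation amplifies errors in the values by at most a fixed power of $N$.

A power takes $\mathcal O(\log N)$ multiplications, by repeated squaring and the binary digits of the exponent. So does a reciprocal, to the required accuracy, by the identity

$$\prod_{i=0}^{L-1}\big(1+(1-v)^{2^i}\big)=\frac{1-(1-v)^{2^L}}v.$$

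All intermediate numbers are bounded by $N^{\mathcal O(1)}$. By (B1), each multiplication can be performed within $e^{-\ln^3N}$ at size $\mathcal O(\ln^3N)$. This changes the result by at most $N^{\mathcal O(\log N)}e^{-\ln^3N}$, which is below every power of $1/N$. The total size is $N^{a/4}$ times a power of $\ln N$, as required.

**Step 5: inserting the corrections.** Split the runs into $\mathcal O(N/M)$ segments of at most $M=\lceil N^{a/2}\rceil$ ranks. A segment has more than $k$ flags with probability at most $(Mp)^k=\mathcal O(N^{-ka/2})$. Fix $k\ge2(A+2)/a$. Outside a negligible event, no segment has more than $k$ flags.

Process the segments in order, each in $k$ passes. Pass $i$ uses prefix sums of the flags to compute the indicator of the $i$-th flagged rank $r$ of the segment, and the integer $r$. It computes $x$ by adding the earlier increments of the segment to the state at its start. These increments are already final. It then runs a fresh copy of Step 4 and writes the result at rank $r$. If there is no $i$-th flag, it writes nothing. Each pass has size $\mathcal O(M)$, so all passes together have size $\mathcal O(N)$.

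**Step 6: the top ranks.** Given the first $N_0$ pairs, with $X_{N_0:N}=x$, the others form a sorted i.i.d. sample from $f$ conditioned on $(x,1]\times[0,1]^d$. Let $x_*=F^{-1}(N_0/N-N^{-0.4})$. For typical $x$, we have $x_*\le x$ and $1-x\ge c(1-x_*)$. Rejection from the uniform law on $[x_*,1]\times[0,1]^d$ therefore succeeds with probability at least $c$ per trial. Use $T$ trials per pair, evaluate $f$ as in Step 4, and sort by (B2). The size is $\mathcal O(N^{0.9}\,T\,N^{a/4})=o(N)$.

Couple the proposals, and then the successive corrections and the top ranks, with their exact versions. There are $\mathcal O(N)$ such couplings, each failing with probability $\mathcal O(N^{-A-2})$. Together with the negligible events above, this gives total variation error $\mathcal O(N^{-A-1})$. The running maxima in line 4 cost $\mathcal O(N)$. They sort the output for every input and leave correct outputs unchanged. ∎

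### C.5 Proof of Theorem 3

**(i)** The density $g(y)=e^{-y}\mathbf 1\{y\ge0\}$ satisfies $g-g_\ell\le2^{-\ell}g$. By Lemma 4, its dyadic decomposition has entropy $\mathcal O(1)$. Keep the intervals of level at most $\lceil\log\varepsilon^{-1}\rceil$ inside $[0,T]$, where $T=\lceil2\ln\varepsilon^{-1}\rceil$, and move the remaining mass to 0. The new mixture has $K=\mathcal O(\varepsilon^{-1}\log\varepsilon^{-1})$ cells and entropy $\mathcal O(1)$. Its $W_1$ error is at most $\varepsilon+(T+1)e^{-T}=\mathcal O(\varepsilon)$. Apply Lemma 3 with $\delta=\varepsilon/T$, clip to $[0,T]$, and rescale $\varepsilon$ by a constant.

**(ii)** Put $\psi(u)=-\ln(1-u)$ and $\varphi(u,v)=v-\psi(u)$. Then $\psi''\ge1$ and $\varphi$ is concave. Fix $r$ and condition on an activation pattern $J=j$. By Lemma 5, $V=(U_r,\hat E_r)$ has a log-concave density $g$ on a line or on the plane. Let $m$ be its mean, $s_j^2$ the variance of $U_r$, and $\xi_j=\mathbb E|\varphi(V)|$, all conditional on $J=j$. Strong convexity of $\psi$ gives

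$$\varphi(m)\ge\mathbb E\varphi(V)+s_j^2/2\ge s_j^2/2-\xi_j.\tag{10}$$

By (B4), $g(m)\ge c\sup g$. Hence $g(x)^2\ge g(m)\,g(2x-m)\ge c\,g(2x-m)^2$. The law of $V'=(V+m)/2$ is thus at most $C$ times that of $V$, and $\mathbb E|\varphi(V')|\le C\xi_j$. Concavity gives $\varphi(m)\le2\varphi(V')-\varphi(V)$. Taking expectations and using (10), we obtain $s_j^2\le C\xi_j$.

The uniform law on $[0,1]$ has differential entropy 0, and a law of variance $s_j^2$ has differential entropy at most $\frac12\log(2\pi e\,s_j^2)$. By Jensen's inequality,

$$I(J;U_r)\ge-\tfrac12\,\mathbb E\log(2\pi e\,s_J^2)\ge\tfrac12\log\frac1{\mathbb E|\hat E_r-\psi(U_r)|}-C.$$

Sum over $r$ and apply Jensen's inequality again. By Lemma 5, the number of hidden units is at least $\frac N2\log\varepsilon^{-1}-CN$. ∎
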